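# Adversarial Linear-Quadratic Consensus Games over Vertex-Transitive Multigraphs: A Square Law for Equilibrium Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Zaman, Bhatt and Başar between an adversary and $N$ agents coupled through a global and a local graph, and we allow neighborhoods to overlap. The agents are scalar integrators, all players observe the full state, and the adversary satisfies a concavity condition. The local graph is vertex-transitive, and is connected unless the cost has a global or anchoring term. Without homogeneous mixing or weak coupling, we prove that the unique feedback Nash equilibrium converges as the horizon grows. For bounded weights we determine its long-run disagreement up to constants independent of the graph. When the state cost is purely local, this disagreement has the order of the *square* of its open-loop counterpart. For bounded degree and diameter $d$ it is then of order $(1+d\log N/N)^2$, which is $\log^2N$ on the ring and bounded on the square two-dimensional torus. In the same case, the mean-field value is accurate uniformly over the graphs once the neighborhood size is much larger than $\log^2N$, and this threshold is sharp.

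## I. Introduction

Mean-field games (MFGs) [1], [2] simplify a large game by letting each agent treat the rest of the population as an exogenous signal. This is justified when no agent has a noticeable effect on another. In a sparse network it is not: when an agent moves, its neighbors react, and a forward-looking agent anticipates the reaction.

Zaman, Bhatt and Başar [3] proposed a model with both kinds of interaction. Agents seek agreement over a *multigraph*, made of a global graph and a local graph, while an adversary broadcasts an input to all of them. They characterized a mean-field equilibrium for disjoint neighborhoods under a homogeneous mixing hypothesis, which makes the local mean field exogenous. They left two problems open: to treat sparse overlapping neighborhoods, and to quantify the mean-field approximation in terms of the neighborhood size and the population size.

In this paper we address both problems for scalar integrator agents on vertex-transitive local graphs, with perfect state feedback in place of the local information of [3]. We analyze the exact $N$-agent equilibrium over long horizons. This lets us answer, in that setting, the question behind the model: when do self-interested agents reach consensus, and do they need the global graph to do so?

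### A. Motivating example

Let the states be opinions, perturbed by noise in every period. Disjoint neighborhoods with no global coupling drift apart. Overlap alone does not obviously help. Under local averaging, the variance of an opinion about the population mean grows like $N$ on a ring and like $\log N$ on a two-dimensional torus [4].

Strategic agents behave differently. Each pays only for disagreeing with its neighbors, but it knows that distant opinions will eventually move those neighbors, so it responds early. This favors consensus. It also knows that its neighbors will come toward it if it waits, which works against consensus. We show that the first effect is enough for consensus in two dimensions, and that the second one squares the disagreement.

### B. Main results & organization

All results hold under Assumption 1 below. Let $n$ be the neighborhood size, $d$ the diameter of the local graph, and $m$ the total weight of the global and anchoring costs. Items 2–4 assume $m\le1$.

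1. The feedback Nash equilibrium is unique for every horizon and converges as the horizon grows. For $m>0$ we identify its large-population limit along graphs with converging spectra (Theorems 1 and 2).
2. The long-run disagreement $D$ is, up to constants, the root of one scalar equation built from the spectrum of the local graph. For $m=0$ this gives the square law (Theorem 3).
3. On connected graphs of bounded degree, $D$ has order $\big(1+\frac dN\log\min\{N,1/m\}\big)^2$. So for $m=0$, consensus holds exactly when $d=O(N/\log N)$ (Theorem 4).
4. The mean-field value of $D$ has error $O(1/(n\sqrt m))$ when $m>0$. On connected graphs the error is also $O(\varepsilon+\varepsilon^2)$ with $\varepsilon=\log N/\sqrt n$, and this order is attained when $m=0$ (Theorem 5).

### C. Related literature

The closest work is by Lacker and Soret [5]. They solve a continuous-time game on transitive graphs in which players are coupled only through a terminal cost. For a fixed horizon, they show that diverging degree leads to the mean-field limit. The use of transitivity to reduce the Nash system to the graph spectrum is theirs, and Theorem 1 adapts it. Hu, Long and Zhou [6] give a semi-explicit finite-horizon equilibrium on such graphs for a model with running costs. Long-horizon closed-loop equilibria have been studied for directed chains [7] and for shift-invariant interactions under structural assumptions [8].

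Other work treats semi-monotone many-player games [9], the influence of distant players [10], local limits of sparse games [11], and MFGs on expanders [12]. We know of no earlier long-horizon analysis of feedback equilibria that covers all undirected transitive graphs, or that gives matching bounds on their disagreement. The scaling laws of [4], [13] concern prescribed local controllers rather than equilibria.

Our proofs use Thompson's logarithmic metric [14] and a sum rule in the spirit of Kalman's return-difference identity [15]. The graph estimates use the spectral embedding of Lyons and Oveis Gharan [16] and a tripod argument of Benjamini, Finucane and Tessera [17].

Section II formulates the game. Section III characterizes the equilibrium and its disagreement, and Section IV concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Adversarial LQ game with overlapping neighborhoods

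The global graph is complete. The local graph $\mathcal G$ is a simple undirected regular graph on $N$ agents. The neighborhood $\mathcal N(i)$ consists of $i$ and its neighbors, and has $n\ge2$ elements. The scalar states evolve as
$$Z^i_{t+1}=Z^i_t+U^i_t+V_t+W^i_t .\tag{1}$$
Here $U^i_t$ is the control of agent $i$ and $V_t$ is the adversary's control. The $W^i_t$ are independent standard Gaussians, independent of the square-integrable initial state. The global and local mean fields are
$$\bar Z_t=\frac1N\sum_{j}Z^j_t,\qquad Y^i_t=\frac1n\sum_{j\in\mathcal N(i)}Z^j_t .$$
Agent $i$ minimizes
$$J^i=\mathbb E\sum_{t=0}^{T}\Big[Q(Z^i_t)^2+\bar Q(Z^i_t-\bar Z_t)^2+\tilde Q(Z^i_t-Y^i_t)^2\Big]+\mathbb E\sum_{t=0}^{T-1}\Big[(U^i_t)^2-SV_t^2\Big],\tag{2}$$
and the adversary minimizes $-\frac1N\sum_iJ^i$. These are the costs of [3] with constant weights and unit control weight. We take $Q,\bar Q\ge0$ and $\tilde Q,S>0$, and put $m=Q+\bar Q$.

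**Assumption 1.**

- (a) $\mathcal G$ is vertex-transitive.
- (b) $\mathcal G$ is connected, or $m>0$.
- (c) $Q=0$, or $S\ge Q+1$.

Condition (a) covers disjoint neighborhoods of equal size, rings, tori and all undirected Cayley graphs. Condition (c) keeps the adversary's problem concave at every horizon.

Every player observes the history of all states. Policies may be nonlinear and history dependent, and may differ between agents.

**Definition 1** (cf. [18]). A profile of policies is a *feedback Nash equilibrium* if, after every history, no player can lower its expected cost-to-go by changing its current action, later actions being generated by the profile.

**Definition 2.** The *long-run disagreement* is
$$D=\lim_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\,(Z^i_t-\bar Z_t)^2,$$
where for each $T$ the states follow the equilibrium of the game with horizon $T$. A sequence of games *reaches consensus* if $D$ stays bounded along it.

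Theorems 1 and 2 show that $D$ is well defined. Because of the noise, boundedness is the most one can ask for.

### B. Modes and the mean-field benchmark

Define the symmetric matrix $L$ by $(LZ_t)^i=Z^i_t-Y^i_t$. Then
$$x^\top Lx=\frac1n\sum_{\{i,j\}\text{ edge}}(x_i-x_j)^2 .$$
Let $E_0$ be the orthogonal projection onto the constant vector $\mathbf 1$, and put $\ell_0=0$. Let $0\le\ell_1<\ell_2<\dots<2$ be the distinct eigenvalues of $L$ on $\mathbf 1^\perp$, with spectral projections $E_1,E_2,\dots$. We call their indices *modes*.

Each $E_a$ commutes with the automorphisms of $\mathcal G$, so all its diagonal entries equal $\mu_a=\operatorname{rank}(E_a)/N$. Taking traces of $I-L$ and its square gives
$$\sum_{a\ge0}\mu_a(1-\ell_a)=\sum_{a\ge0}\mu_a(1-\ell_a)^2=\frac1n .\tag{3}$$
Unless marked otherwise, mode indices run over $a,b\ge1$. Put $q_{ab}=m+\tilde Q\ell_a\ell_b$. These numbers are positive by Assumption 1(b).

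A single integrator with unit noise and stage cost $zx^2+u^2$ has stationary optimal gain $k$ and variance $\psi(z)$, where
$$\frac{k^2}{1-k}=z,\quad 0<k<1,\qquad \psi(z)=\frac1{k(2-k)}.\tag{4}$$
Under homogeneous mixing with large neighborhoods, a generic agent treats both $Y^i$ and $\bar Z$ as the same deterministic signal. The mean-field value of the disagreement is therefore $D_{\rm mf}=\psi(m+\tilde Q)$.

## III. Equilibrium Characterization

We first compute the equilibrium and its long-horizon limit. We then estimate $D$, in terms of the spectrum of $\mathcal G$ and then of its diameter. Finally we compare $D$ with $D_{\rm mf}$.

### A. Equilibrium control policies

Start from $\bar P^0=Q$ and $P^0_{ab}=q_{ab}$. With the superscript $\tau$ counting the remaining stages, define
$$f^\tau_0=\frac1{1+\bar P^\tau-\bar P^\tau/S},\qquad \bar P^{\tau+1}=Q+f_0^\tau\bar P^\tau,\tag{5}$$
$$p^\tau_a=\frac{\bar P^\tau}N+\sum_b\mu_bP^\tau_{ab},\qquad f^\tau_a=\frac1{1+p_a^\tau},\qquad P^{\tau+1}_{ab}=q_{ab}+f^\tau_af^\tau_b\big(P^\tau_{ab}+p^\tau_ap^\tau_b\big).\tag{6}$$

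**Theorem 1.** *Under Assumption 1, the game has exactly one feedback Nash equilibrium for every $T$. With $\tau=T-t-1$, it is*
$$U_t=-\bar P^\tau f_0^\tau\bar Z_t\mathbf 1-\sum_a(1-f^\tau_a)E_aZ_t,\qquad V_t=S^{-1}\bar P^\tau f_0^\tau\bar Z_t .$$

Recursion (5) is the mean-field Riccati equation of [3]. It is thus exact for every $N$ and does not involve the local graph. The adversary enters (6) only through $\bar P^\tau/N$, and no deviation by the adversary changes $Z_t-\bar Z_t\mathbf 1$.

For disjoint neighborhoods, agent $i$ uses only $Z^i_t$, $Y^i_t$ and $\bar Z_t$, as in [3]. With overlap it generally uses distant states as well, and (6) couples every mode to every other. To describe the limit of (6), define
$$\varphi(q;p,p')=\frac{q(1+p)(1+p')+pp'}{p+p'+pp'} .$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) As $\tau\to\infty$, $\bar P^\tau$ converges to a limit $\bar P$, and $(p^\tau_a)$ converges to the unique positive solution of*
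$$p_a=\frac{\bar P}N+\sum_b\mu_b\,\varphi(q_{ab};p_a,p_b).\tag{7}$$
*The limit $D$ exists. In terms of the gains $k_a=p_a/(1+p_a)$,*
$$D=\sum_a\frac{\mu_a}{k_a(2-k_a)} .\tag{8}$$

*(ii) Fix the weights, with $m>0$. Let $N\to\infty$ along graphs for which $\sum_a\mu_a\delta_{\ell_a}$ converges weakly to $\nu$. Then*
$$p(\ell)=\int\varphi\big(m+\tilde Q\ell\ell';p(\ell),p(\ell')\big)\,\nu(d\ell')\tag{9}$$
*has a unique positive continuous solution on $[0,2]$, and $\max_a|p_a-p(\ell_a)|\to0$.*

Equation (9) replaces the homogeneous mixing hypothesis when neighborhoods stay finite and overlap.

### B. The square law

From here on, $c$ and $C$ denote positive constants that depend only on $\tilde Q$ and $S$ and may change between occurrences. The symbols $\asymp$ and $O(\cdot)$ refer to such constants. Define
$$\Gamma(y)=\sum_a\frac{\mu_a}{\sqrt{\ell_a+y}} .$$

**Theorem 3.** *Let Assumption 1 hold and let $m\le1$. Then*
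$$D\asymp\Gamma(mD)^2,\qquad c\,(m+\ell_a/D)\le k_a^2\le C\,(m+\ell_a).\tag{10}$$
*Consequently $D\asymp y_*$, where $y_*$ is the unique positive root of $y=\Gamma(my)^2$. In particular, $D\asymp\Gamma(0)^2$ when $m=0$.*

The constants do not depend on the size, degree or structure of the graph. If $m=0$ and consensus holds, (10) says that the equilibrium gain matrix is comparable to $L^{1/2}$. Local averaging uses a multiple of $L$, which damps slow modes much more weakly.

**Remark 1.** Let $m=0$, and suppose that the players use open-loop controls, that is, processes adapted to the initial state and the noise. The adversary's input then enters the costs only through $-SV_t^2$, so $V=0$. Since $L_{ii}=1-1/n$, the agents' first-order conditions are those of one strictly convex problem with stage cost $|U_t|^2+\tilde Q(1-1/n)Z_t^\top LZ_t$. Applying (4) to each mode gives
$$D_{\rm open}=\sum_a\mu_a\psi\big(\tilde Q(1-1/n)\ell_a\big)\asymp\Gamma(0).$$
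Theorem 3 therefore gives
$$D\asymp D_{\rm open}^2$$
on every connected vertex-transitive graph. A planner minimizing the average cost obtains instead $\sum_a\mu_a\psi(\tilde Q\ell_a^2)\asymp\sum_a\mu_a/\ell_a$, the order found in [4] for local averaging.

### C. When the global graph is needed

For two or more disjoint neighborhoods, $L$ has the eigenvalues $0$ and $1$ on $\mathbf 1^\perp$, with weights $1/n-1/N$ and $1-1/n$. Theorem 3 gives
$$D\asymp1+\frac1{n\sqrt m},\qquad 0<m\le1 .$$
So in the geometry of [3], consensus rests on the global or anchoring cost. Overlap changes this.

**Theorem 4.** *Let Assumption 1 hold, let $m\le1$, and let $\mathcal G$ be connected with diameter $d$. Put $\Lambda=\log\min\{N,1/m\}$, with $1/0=\infty$. Then*
$$c\Big(1+\frac{d\Lambda}N\Big)^2\le D\le Cn\Big(1+\frac{d\Lambda}N\Big)^2 .$$
*In particular, for $m=0$ and fixed $\tilde Q,S$, a sequence of such graphs with bounded degree reaches consensus if and only if $d=O(N/\log N)$.*

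Among connected transitive graphs of bounded degree, the global graph is therefore needed only when the local graph is almost one-dimensional. The same diameter condition appears in percolation on finite transitive graphs [19]. For $m=0$, the orders of the disagreement compare as follows.

| Local graph | Planner | Open-loop Nash | Feedback Nash |
|---|---|---|---|
| Ring | $N$ | $\log N$ | $\log^2N$ |
| Square torus, dimension 2 | $\log N$ | $1$ | $1$ |
| Cubic torus, dimension 3 | $1$ | $1$ | $1$ |

### D. Accuracy of homogeneous mixing

**Theorem 5.** *Let Assumption 1 hold, let $m\le1$, and put $\varepsilon=\log N/\sqrt n$.*

*(i) If $m>0$, then $|D-D_{\rm mf}|\le C/(n\sqrt m)$.*

*(ii) If $\mathcal G$ is connected, then $|D-D_{\rm mf}|\le C(\varepsilon+\varepsilon^2)$.*

*(iii) Let $m=0$, and let $\mathcal G$ be the Cartesian product of a complete graph on $n-2$ vertices and a cycle of length $M\ge n$. If $n\ge C$, then $D-D_{\rm mf}\ge c(\varepsilon+\varepsilon^2)$.*

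With a fixed $m>0$, large neighborhoods suffice for any population size. With $m=0$ they do not. The condition $n/\log^2N\to\infty$ is then sufficient, and on the graphs in (iii) it is necessary. Thus the fixed-horizon principle that diverging degree gives mean-field behavior [5] fails for long-run disagreement.

## IV. Conclusion

We have characterized the long-run feedback equilibrium of the adversarial multigraph game, for scalar integrators with full state observation on vertex-transitive local graphs. When the state cost is purely local, anticipating the reactions of others squares the disagreement. On connected graphs of bounded degree, consensus still holds unless the diameter exceeds order $N/\log N$.

Our proofs rely on the constant diagonals of the spectral projections and on the positivity of the scalars $q_{ab}$. They do not cover general graphs or matrix-valued weights. It also remains open whether the same laws hold when each agent observes only its own neighborhood.

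## Appendix

### Proof of Theorem 1

We first analyze (5). If $Q=0$, then $\bar P^\tau=0<S$ for all $\tau$. If $Q>0$, put $\beta=1-1/S>0$. The map $x\mapsto Q+x/(1+\beta x)$ is strictly increasing, sends $0$ to $Q$, and sends $S$ to $Q+1\le S$. Hence $\bar P^\tau$ increases and stays below $S$. Its limit satisfies $\beta\bar P^2=Q(1+\beta\bar P)\le QS$. In both cases,
$$Q\le\bar P^\tau<S,\qquad \bar P^\tau\uparrow\bar P\le S,\qquad \bar P^2\le Cm.\tag{11}$$
By induction $P^\tau_{ab}\ge q_{ab}>0$, so (6) is well defined.

Extend the arrays by $P^\tau_{0b}=P^\tau_{b0}=p_0^\tau=\bar P^\tau$ for $b\ge0$. Then $p^\tau_a=\sum_{b\ge0}\mu_bP^\tau_{ab}$ for all $a\ge0$. We claim that in any equilibrium, with $\tau$ stages left and state $x$, the cost-to-go of agent $i$ is a constant plus
$$\Phi_i^\tau(x)=\sum_{a,b\ge0}P^\tau_{ab}(E_ax)_i(E_bx)_i .$$
For $\tau=0$ this is the state cost in (2).

Assume the claim for $\tau$, drop the superscript, and consider the preceding stage. Put $y=x+u+v\mathbf 1$. The noise adds only constants.

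Agent $i$ minimizes $u_i^2+\Phi_i(y)$. This is strictly convex in $u_i$, because $(E_b)_{ii}=\mu_b$ and $P_{ab}\ge0$. The agents' first-order conditions together read
$$u=-\sum_{a\ge0}p_aE_ay.$$
By orthogonality, $\sum_i\Phi_i(y)=\sum_{a\ge0}P_{aa}|E_ay|^2$. So the adversary maximizes $P_{00}\bar y^2-Sv^2$, where $\bar y$ is the mean of $y$. This is strictly concave by (11), and its first-order condition is $Sv=P_{00}\bar y$.

These conditions have the unique solution $E_ay=f_aE_ax$ for $a\ge0$, which gives the stated policies. Substituting it into the cost gives (6) for $a,b\ge1$. For $a=0$ and $b\ge1$ the new coefficient is
$$Q+f_0f_bP_{00}(1+p_b)=Q+f_0P_{00}.$$
For $a=b=0$ it is
$$Q+f_0^2P_{00}(1+P_{00}-P_{00}/S)=Q+f_0P_{00}.$$
Both agree with (5). Backward induction now gives existence and uniqueness. ∎

### Proof of Theorem 2

**Step 1: a contraction estimate.** Write $f=1/(1+p)$ and $k=1-f$, and likewise for $p'$. Then $\varphi=q/\omega+\chi$, where
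$$\omega=1-ff'=k+fk',\qquad \chi=(1+1/p+1/p')^{-1}.$$
Both $\omega$ and $\chi$ increase in each variable, and
$$p\,\partial_p\omega+p'\partial_{p'}\omega=ff'(k+k')\le\omega,\qquad p\,\partial_p\chi+p'\partial_{p'}\chi=\chi-\chi^2 .$$
Therefore
$$\Big|\frac{\partial\log\varphi}{\partial\log p}\Big|+\Big|\frac{\partial\log\varphi}{\partial\log p'}\Big|\le1-\frac{\chi^2}{\varphi}<1.\tag{12}$$
The bound is uniformly below $1$ when $q$ is bounded and $p,p'$ are bounded away from $0$.

Put $q_*=\frac12\min q_{ab}$. Since $\varphi\ge q$ and $\sum_b\mu_b\ge\frac12$, the right side of (7) maps every positive vector into $\{p:\min_ap_a\ge q_*\}$. Bounds on ratios are preserved under positive sums and under adding a nonnegative constant. So by (12), the map is a contraction of this set in the complete metric $\max_a|\log(p_a/p'_a)|$. Thus (7) has a unique positive solution. Put $P_{ab}=\varphi(q_{ab};p_a,p_b)$.

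**Step 2: convergence.** Recursion (6) is a convex combination:
$$P^{\tau+1}_{ab}=f_a^\tau f_b^\tau\,P^\tau_{ab}+(1-f_a^\tau f_b^\tau)\,\varphi(q_{ab};p^\tau_a,p^\tau_b).\tag{13}$$
Let $r>1$. Suppose that all ratios $P^\tau_{ab}/P_{ab}$ lie in $[1/r,r]$ and that $\bar P/r\le\bar P^\tau\le\bar P$. Then all ratios $p^\tau_a/p_a$ lie in $[1/r,r]$. By (12) and (13), all ratios $P^{\tau+1}_{ab}/P_{ab}$ lie in the *open* interval $(1/r,r)$.

By (11), a large enough $r$ works for every $\tau$. So the orbit stays in a compact set of positive arrays. Let $\Omega$ be its compact set of limit points. Each point of $\Omega$ is the image of a point of $\Omega$ under (6), with $\bar P$ in place of $\bar P^\tau$.

Take the smallest $r\ge1$ such that all ratios on $\Omega$ lie in $[1/r,r]$. If $r>1$, the argument above puts them all in $(1/r,r)$, which contradicts minimality by compactness. Hence $\Omega=\{(P_{ab})\}$ and $p_a^\tau\to p_a$.

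Now $\sigma_t=\mathbb E|E_aZ_t|^2/N$ satisfies $\sigma_{t+1}=(f_a^{T-t-1})^2\sigma_t+\mu_a$. We have $f_a^\tau\le1/(1+q_*)<1$ and $f_a^\tau\to1-k_a$. So the time average of $\sigma_t$ tends to $\mu_a/(k_a(2-k_a))$, which proves (8).

**Step 3: large populations.** By (12), the right side of (9) is a contraction, in the same logarithmic metric, on continuous functions $p\ge m/2$. It maps every positive continuous function into this set. This gives existence and uniqueness.

The maps in (7) are contractions on $\{\min_ap_a\ge m/2\}$, with a factor independent of the graph. The integrands in (9), indexed by $\ell$, are bounded and equicontinuous. Weak convergence therefore shows that the vector $(p(\ell_a))_a$ solves (7) up to a uniform error $o(1)$. By the uniform contraction, its distance from $(p_a)_a$ is $o(1)$. ∎

### Proof of Theorem 3

Put $f_a=1-k_a$, and for $s\ge0$ define
$$G(s)=\sum_b\frac{\mu_b}{s+k_b},\qquad H(s)=\sum_b\frac{\mu_b\ell_b}{s+k_b},\qquad \theta_a=\frac{H(p_a)}{G(p_a)}\le2 .$$
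Also put $g_a=\sum_{b\ge a}\mu_b/k_b$ and $g=g_1=G(0)$. By (8),
$$\tfrac12\le D\le g\le2D.\tag{14}$$

**Step 1: an equation for the gains.** We have
$$\varphi(q_{ab};p_a,p_b)=\frac{q_{ab}+k_ak_b}{1-f_af_b},\qquad 1-f_af_b=f_a(p_a+k_b).$$
Multiplying (7) by $f_a$ and using $\sum_b\mu_b=1-1/N$ gives
$$\frac{k_a}N+p_ak_aG(p_a)=\frac{\bar Pf_a}N+mG(p_a)+\tilde Q\ell_aH(p_a).\tag{15}$$
The left side equals $p_ak_a\big[G(p_a)+1/(Np_a)\big]$. Since $\mu_a\ge1/N$ and $k_a\le p_a$, we have $1/(Np_a)\le2G(p_a)$. Also $\bar Pf_a/N=\bar Pk_a/(Np_a)$. Dividing (15) by the bracket yields
$$\tfrac13(m+\tilde Q\ell_a\theta_a)\le p_ak_a\le\bar Pk_a+m+\tilde Q\ell_a\theta_a .$$
Because $p_ak_a=p_a-k_a$, it follows that $p_a\le C$. Hence $p_a\asymp k_a$. Using $k_a^2\le p_ak_a$, the bound $\bar Pk_a\le(\bar P^2+k_a^2)/2$, and (11), we obtain
$$k_a^2\asymp m+\ell_a\theta_a.\tag{16}$$
It remains to estimate $\theta_a$.

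**Step 2: a lower bound on $\theta_a$.** Equation (15) says that $\Psi(p_a)=\tilde Q\ell_aH(p_a)$, where
$$\Psi(s)=\frac{s-\bar P}{N(1+s)}+\frac{s}{1+s}\,sG(s)-mG(s).$$
The function $\Psi$ is increasing, and $H$ is positive and decreasing. So $p_a$ and $k_a$ increase with $\ell_a$.

Both $\ell_b$ and $k_b/(s+k_b)$ are therefore nondecreasing in $b$. Chebyshev's sum inequality with weights $\mu_b/k_b$ gives $H(s)/G(s)\ge H(0)/g$. By (3), $H(0)\ge\sum_b\mu_b\ell_b=1-1/n$. Thus
$$\theta_a\ge\frac1{2g}.\tag{17}$$

**Step 3: a sum rule and an upper bound on $\theta_a$.** Divide (15) by $f_a$ and drop the term $\bar P/N$:
$$\frac{p_a}N+\frac{k_a^2}{f_a}\sum_b\frac{\mu_b}{1-f_af_b}\ \ge\ \sum_b\frac{\mu_bq_{ab}}{1-f_af_b}.$$
Multiply by $\mu_a(2/k_a-1)>0$ and sum over $a$. Note that $(2/k_a-1)k_a^2/f_a=1/f_a-f_a$ and $(2/k_a-1)p_a=2+p_a$. Symmetrize both double sums using the identities
$$\frac{1/k_a+1/k_b-1}{1-f_af_b}=\frac1{k_ak_b},\qquad \frac{(1/f_a-f_a)+(1/f_b-f_b)}{1-f_af_b}=\frac1{f_a}+\frac1{f_b}.$$
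The right side becomes $\sum_{a,b}\mu_a\mu_bq_{ab}/(k_ak_b)=mg^2+\tilde QH(0)^2$. The left side becomes
$$\frac1N\sum_a\mu_a(2+p_a)+\Big(1-\frac1N\Big)\sum_a\mu_a(1+p_a)=1-\frac1{N^2}+\sum_a\mu_ap_a\le C .$$
Hence $H(p_a)\le H(0)\le C$.

For $b\ge a$ we have $p_a\le Ck_a\le Ck_b$, so $G(p_a)\ge cg_a$. Therefore
$$\theta_a\le C/g_a.\tag{18}$$

**Step 4: conclusion.** The bounds on $k_a$ in (10) follow from (14), (16), (17) and $\theta_a\le2$. Since $g_a\le g$, (16)–(18) also give
$$c\,\frac{\ell_a+mg}{g}\le k_a^2\le C\,\frac{\ell_a+mg}{g_a}.$$
The first inequality yields $g=\sum_a\mu_a/k_a\le C\sqrt g\,\Gamma(mg)$. Setting $g_a=0$ beyond the last mode, the second yields
$$\Gamma(mg)\le C\sum_a\frac{\mu_a}{k_a\sqrt{g_a}}=C\sum_a\frac{g_a-g_{a+1}}{\sqrt{g_a}}\le2C\sqrt g .$$
So $g\asymp\Gamma(mg)^2$. Since $\Gamma(2y)\le\Gamma(y)\le\sqrt2\,\Gamma(2y)$, (14) gives $D\asymp\Gamma(mD)^2$.

Finally, $y\mapsto\Gamma(my)^2$ is positive, continuous and nonincreasing on $(0,\infty)$, so $y_*$ exists and is unique. If $D\ge y_*$, then $D\le C\Gamma(my_*)^2=Cy_*$. If $D\le y_*$, then $D\ge c\Gamma(my_*)^2=cy_*$. ∎

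Since $D\ge\frac12$, we also record for later use that
$$D\le C\,\Gamma(m)^2.\tag{19}$$

### Proof of Theorem 4

Let $B(r)$ be the number of vertices in a ball of radius $r$. Put $w=N/d\ge1$ and $F(\delta)=\sum_{a:\,\ell_a\le\delta}\mu_a$. We need two graph estimates. They follow the arguments of [16] and [17] respectively, and we include proofs for completeness.

**Lemma 1.** *For integers $r\ge1$, $F(1/(2nr^2))\le4/B(r)$. The left side is zero if $r\ge d$.*

*Proof.* Put $\delta=1/(2nr^2)$, $F=F(\delta)$ and $E=\sum_{a:\,\ell_a\le\delta}E_a$. For the standard basis vectors $e_i$ we have $|Ee_i|^2=F$.

By transitivity, $\sum_{j\in\mathcal N(i)}|Ee_i-Ee_j|^2$ does not depend on $i$. It therefore equals $2n\operatorname{tr}(EL)/N\le F/r^2$. So if $i$ and $j$ are within distance $r$, then $|Ee_i-Ee_j|^2\le F$, which means $E_{ij}\ge F/2$.

Hence $F=\sum_jE_{ij}^2\ge B(r)F^2/4$. If $r\ge d$, then $\sum_jE_{ij}=0$ forces $F=0$. ∎

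**Lemma 2.** *Put $\alpha=\log_34>1$. For $1\le r\le d$, $B(r)\ge c\min\{r^\alpha,rw\}$, with an absolute constant $c$.*

*Proof.* Put $r_j=(3^j-1)/2$ and $h_j=4^{-j}B(r_j)$. Then $h_0=1$ and $h_j\to0$. Let $J$ be the first index with $h_{J+1},h_{J+2},h_{J+3}<h_J$.

From any index below $J$ one can advance by at most three without decreasing $h$. Hence $B(r_j)\ge4^{j-2}$ for $j\le J$. This gives $B(r)\ge r^\alpha/64$ for $r<r_{J+1}$.

Now let $r_{J+1}\le r\le d$, and put $\rho=3^J=2r_J+1\le d$. Packing balls of radius $r_J$ along a geodesic gives $B(r)\ge rB(r_J)/(2\rho)$. It suffices to show that $N\le CB(r_J)\,d/\rho$.

Call a *tripod* a vertex together with three vertices at distance $\rho$ from it that are pairwise at distance at least $\rho$. A tripod would place four disjoint balls of radius $r_J$ in a ball of radius $r_{J+1}$. Since $h_{J+1}<h_J$, there is no tripod.

Fix a vertex $o$, and for each vertex $x$ fix a geodesic $\gamma_x$ from $o$ to $x$. For an integer $s\ge4$, consider the shell $s\rho\le\operatorname{dist}(o,x)<(s+1)\rho$. Choose a maximal family of vertices $x$ in the shell whose points $\gamma_x(2\rho)$ are pairwise at distance at least $\rho$. The balls of radius $r_J$ about these points are disjoint and lie within $r_{J+2}$ of $o$. So the family has fewer than $16$ members.

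For any $x'$ in the shell, some member $x$ has $\operatorname{dist}(\gamma_{x'}(2\rho),\gamma_x)<\rho$. We claim that $\operatorname{dist}(\gamma_{x'}(t),\gamma_x)<\rho$ for all $2\rho\le t\le(s-2)\rho$. Otherwise this distance equals $\rho$ at some such $t$. A nearest point $\gamma_x(u)$ then has $\rho\le u\le(s-1)\rho$, and it forms a tripod with $\gamma_x(u\pm\rho)$ and $\gamma_{x'}(t)$.

Taking $t=(s-2)\rho$ shows that $x'$ lies within $5\rho$ of $\gamma_x((s-2)\rho)$. So $\mathcal G$ is covered by at most $1+16d/\rho$ balls of radius $5\rho\le r_{J+3}$. Each has fewer than $64B(r_J)$ vertices, which gives the required bound on $N$. ∎

**Upper bound.** By the two lemmas,
$$\Gamma(m)\le\int_0^{m^{-1/2}}F(t^{-2})\,dt\le\sqrt{2n}\,\Big(1+\sum_{1\le r\le\min\{d,\,m^{-1/2}\}}\frac4{B(r)}\Big)\le C\sqrt n\,\Big(1+\frac\Lambda w\Big).$$
Now apply (19).

**Lower bound.** Since $D\ge\frac12$, we may assume that $\Lambda/w$ exceeds a large absolute constant. We may also assume $D\le\Lambda^2$, as otherwise the bound holds. Put $J=\lfloor\Lambda/(4\log2)\rfloor$. From $m\le e^{-\Lambda}$, $N\ge e^\Lambda$ and $w\le\Lambda$ we get
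$$mD\le4^{-J},\qquad d\ge4\cdot2^J,\qquad 3w\le2^J.$$

Packing balls along a geodesic of length $d$ gives $B(r)\le(2r+1)w$, so $B(2^J)\le4^J$. Consequently, at least $J/3$ of the radii $r=2^j$ with $0\le j<J$ satisfy $B(2r)\le8B(r)$.

Fix such an $r$. Take $\lfloor d/(4r)\rfloor+1$ vertices $o$ spaced $4r$ apart on the geodesic, and form the vectors $x_i=(2r-\operatorname{dist}(o,i))_+$. Their supports are disjoint and not joined by any edge. Each satisfies $x^\top Lx\le B(2r)$ and $|x|^2\ge r^2B(r)$. The min-max principle, applied to the part of their span orthogonal to $\mathbf 1$, gives
$$F(8/r^2)\ge\frac1N\Big\lfloor\frac d{4r}\Big\rfloor\ge\frac1{8rw}.$$
Summing over these radii,
$$\frac J{24w}\le\sum_{0\le j<J}2^jF(8\cdot4^{-j})\le2\sum_a\mu_a\min\big\{2^J,\sqrt{8/\ell_a}\big\}\le8\,\Gamma(4^{-J})\le8\,\Gamma(mD).$$
Theorem 3 now gives $D\ge c(\Lambda/w)^2$. ∎

### Proof of Theorem 5

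Call a mode $a\ge1$ *slow* if $\ell_a\le\frac12$, and *fast* otherwise. By (3), the slow modes and mode $0$ have total weight at most $4/n$. Split (8) accordingly as $D=D_{\rm fast}+D_{\rm slow}$.

**Step 1: fast modes.** If $a$ is fast, then $p_a\ge\sum_b\mu_bq_{ab}\ge\tilde Q/4$. So $p_a$ and $G(p_a)$ lie in $[c,C]$. By (15),
$$p_ak_a=m+\tilde Q\ell_a\theta_a+O(1/N),\qquad \theta_a-1=\frac1{G(p_a)}\sum_b\frac{\mu_b(\ell_b-1)}{p_a+k_b}.\tag{20}$$
The Cauchy–Schwarz inequality and (3) give $\theta_a=1+O(n^{-1/2})$.

Let $k_*$ be the gain in (4) for $z=m+\tilde Q$. Since $p_bk_b=k_b^2/(1-k_b)$, (20) gives
$$|k_b-k_*|\le C\big(|\ell_b-1|+n^{-1/2}\big)$$
for fast $b$. For slow $b$ the same bound is trivial.

By (3), replacing $k_b$ with $k_*$ in the sum in (20) changes it by $O(1/n)$, and the resulting sum is itself $O(1/n)$. Hence $p_ak_a=m+\tilde Q\ell_a+O(1/n)$ for fast $a$.

Now $D_{\rm fast}=\sum_{a\text{ fast}}\mu_a\psi(p_ak_a)$, and $\psi$ is smooth on $(0,\infty)$. A Taylor expansion at $m+\tilde Q$, together with (3), gives
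$$D=D_{\rm mf}+D_{\rm slow}+O(1/n).\tag{21}$$

**Step 2: slow modes.** By (10), $k_a\ge c\sqrt m$. For $m>0$ this gives $D_{\rm slow}\le C/(n\sqrt m)$, which proves (i).

Put $\eta=\sum_{a\text{ slow}}\mu_a(\ell_a+m)^{-1/2}$. By (10) and (14), $c\eta\le D_{\rm slow}\le C\sqrt D\,\eta$. By (19), $\sqrt D\le C(1+\eta)$. Hence
$$c\eta\le D_{\rm slow}\le C(\eta+\eta^2).\tag{22}$$

**Step 3: proof of (ii).** We use the connectivity theorem of Mader and Watkins [20, Sec. 3.4]: a connected vertex-transitive graph of degree $n-1\ge2$ has vertex connectivity at least $2n/3$. By Menger's theorem, any two vertices are then joined by $\kappa=\lceil n/2\rceil$ internally disjoint paths. This also holds when $n=2$.

Let $\delta\le\frac12$, and suppose $F=F(\delta)>0$. Recall that $F\le4/n$. Fix a vertex $i$ and put $x=\sum_{a:\,\ell_a\le\delta}E_ae_i$. Then $x_i=|x|^2=F$ and $x^\top Lx\le\delta F$. Since $x\perp\mathbf 1$, some vertex $j$ has $x_j\le0$.

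Let $x^+$ be the positive part of $x$. Along each of $\kappa$ internally disjoint paths from $i$ to $j$,
$$F^2\le\sum_{\{u,v\}\text{ on the path}}|x_u-x_v|\,(x_u^++x_v^+).$$
Sum over the paths and apply the Cauchy–Schwarz inequality. Each edge is used at most once, and each interior vertex at most twice. Thus
$$\kappa F^2\le(n\delta F)^{1/2}\,(4F+2\kappa F^2)^{1/2}\le F\sqrt{12n\delta}.$$
So $F(\delta)\le7\sqrt{\delta/n}$. A nonzero value of $F$ is at least $1/N$, so $F(t^{-2})=0$ for $t>7N$. Therefore
$$\eta\le\int_0^\infty F\big(\min\{\tfrac12,t^{-2}\}\big)\,dt\le\frac{4\sqrt2}n+\frac7{\sqrt n}\int_{\sqrt2}^{7N}\frac{dt}t\le C\varepsilon .$$
With (21) and (22), this proves (ii).

**Step 4: proof of (iii).** The product graph is connected and vertex-transitive, with neighborhood size $n$ and $N=(n-2)M\le M^2$. Vectors that are constant on each copy of the complete graph give the eigenvalues
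$$\frac{2-2\cos(2\pi j/M)}n\le\frac1n\min\Big\{4,\Big(\frac{2\pi j}M\Big)^2\Big\},\qquad 1\le j<M.$$
For $n\ge8$ these are all slow. So
$$\eta\ge\frac{\sqrt n\,M}{2\pi N}\sum_{j=1}^{M-1}\frac1j\ge\frac{\varepsilon}{4\pi}.$$

Since $m=0$, Theorem 3 gives $D\ge c\eta^2$. By (21), $D_{\rm slow}\ge c\eta^2-C$. Combined with (22), this gives $D_{\rm slow}\ge c(\eta+\eta^2)\ge c(\varepsilon+\varepsilon^2)$. Finally $\varepsilon\ge n^{-1/2}$, so the term $O(1/n)$ in (21) is absorbed once $n\ge C$. ∎
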